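# How Many Styles Must Be Mixed? A Cubic Law for Distributional Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Style exploration for domain generalization (DG) trains a model on the worst convex combination of $M$ source styles. Style spaces have thousands of dimensions and $M$ is small, so the explored set almost never contains the target. We determine what such exploration certifies.

Suppose the loss is analytic in the style, with radius $\rho$ relative to the spread of the source styles. Consider every style that is the mean of a source reweighting with density at most $B$. Then $\Theta(B\rho^{-2}\log^3(1/\delta))$ random style providers are necessary and sufficient to bound the loss on all these styles by twice the explored loss plus $\delta$. With optimally chosen providers, $B$ disappears and the whole convex hull is covered. Neither the dimension nor the number of source styles enters.

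For polynomial losses of degree $k$, the best transfer factor with optimal providers is infinite for $M<k$ and $\cosh^2\Theta(\sqrt{k^3/M})$ otherwise. The same law governs computation: under Gap-ETH, maximizing a degree-$k$ polynomial over the $N$-vertex simplex to relative accuracy $\varepsilon$ takes time $N^{\Theta(k^3/\varepsilon)}$.

## 1. Introduction

A common way to prepare a model for unseen domains is to keep the content of each training image and change its style. Moderately distributional exploration (MODE; Dai et al., 2023) does this adversarially. For each sample it draws $M$ *style providers*, searches their convex hull for the style with the largest loss, and trains on the result.

The analysis of MODE treats the uncertainty set as fixed and pays for the Wasserstein distance between that set and the target. The algorithm explores a much smaller object: a random simplex spanned by 3 to 12 providers, inside a space of Fourier amplitudes or feature statistics. Two questions therefore remain. What does a small loss on these thin simplices imply about styles that are never generated? And, as Dai et al. ask in their appendix, does a given sample have optimal providers?

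We answer both questions for smooth losses, with matching upper and lower bounds. The main observation is that the explored set need not contain the target. The expected loss on an average of $m$ styles is almost a polynomial in $1/m$, and the value of this polynomial at zero is the loss at the mean style. Exploration controls the values at $1,1/2,\dots,1/M$, and these can be extrapolated to zero.

The extrapolation becomes stable when $M$ is the *cube* of the effective degree. We construct losses showing that no choice of providers or mixing weights does better. A graph version of the construction shows that, under Gap-ETH, no other search algorithm does better either.

## 2. Related Work

### 2.1 Domain Generalization

Style mixing underlies MixStyle (Zhou et al., 2021), FACT (Xu et al., 2021) and MODE. Venkataramanan et al. (2023) study the mixing of many examples empirically.

Guarantees that require the target to lie in a sampled hull depend on the dimension $p$ (Balestriero et al., 2021). Hayakawa et al. (2023) show that $O(Bp)$ samples capture a point of Tukey depth $1/B$ with probability $1/2$. Maurey's sampling argument (Pisier, 1981) is dimension-free, but its error is additive and decays polynomially. Combined with a second-order Taylor expansion, it uses $O(B\rho^{-2}/\delta)$ providers in our setting. By allowing a constant factor on the explored loss, we replace $1/\delta$ by $\log^3(1/\delta)$ and show that this is optimal.

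### 2.2 Polynomial Optimization and Extrapolation

Grid search is an approximation scheme for fixed-degree polynomials on the simplex (Bomze & de Klerk, 2002; de Klerk et al., 2006). The general error bound for the grid of order $M$, relative to the range of the polynomial, is
$$\Big(1-\frac{M(M-1)\cdots(M-k+1)}{M^k}\Big)\binom{2k-1}{k}k^k .$$
Sampling proofs of the scheme are given by de Klerk et al. (2015) and Bernasconi et al. (2026). Becker et al. (2025) prove dimension-free norm comparisons for product sets.

Our proofs use several existing ideas.

- Expanding a function of a sample mean in $1/m$ is the basis of the jackknife (see Jiao & Han, 2020). Our remainder estimate uses the decomposition of Hoeffding (1948).
- Interpolation in the inverse sample size comes from quantum query complexity (Aaronson & Shi, 2004; Zhandry, 2012); see also Chen et al. (2024). Zhandry's interpolation lemma, combined with Lemma 1 below, already gives an additive $O(k^3/M)$ bound for polynomials. Our integer nodes are in the spirit of his proof and of Low et al. (2019).
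- Our hard polynomial imitates the collision algorithm of Brassard et al. (1998). Its analysis uses the Caro–Wei inequality (Caro, 1979; Wei, 1981). Encoding cliques on the simplex goes back to Motzkin & Straus (1965).

Our contributions are the sharp law for analytic losses, the multiplicative factor over the whole range of $M$ and $B$, the lower bounds against arbitrary mixing weights, and the matching computational lower bound.

## 3. Learning Setups

**Causal Assumption.** As in Dai et al. (2023), an input is $X=\mathbf G(S,C)$, with style $S\in\mathbb R^p$ and content $C$. The law of the content and label $(C,Y)$ is the same in all domains. We allow the target style $S_t$ to depend arbitrarily on $(C,Y)$.

**Style Pool and Uncertainty Sets.** A *pool* is a compact set $A\subset\mathbb R^p$ with a probability measure $P$ on it. Let $K=\operatorname{conv}A$. For $B\ge1$ let
$$Z_B=\{\mathbb E_{Q}S:\ Q\text{ a probability measure},\ Q\le BP\}\subseteq K .$$
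This is the zonoid region of Koshevoy & Mosler (1997). If $P$ is the uniform mixture of $B$ source domains, then $Z_B$ contains every convex combination of their mean styles. It also contains every point of Tukey depth at least $1/B$, as one sees by conditioning $P$ on halfspaces and using separation.

**Model and Risks.** A model $h_{\mathbf w}$ and a sample $(c,y)$ define a *loss profile* $f_{\mathbf w,c,y}(s)=\ell(h_{\mathbf w}(\mathbf G(s,c)),y)$. Profiles are always continuous and nonnegative on $K$. The explored losses with random and with optimal providers are
$$\mathsf{Rand}_M(f)=\mathbb E_{S_1,\dots,S_M\sim P}\max_{\operatorname{conv}(S_1,\dots,S_M)}f,\qquad
\mathsf{Opt}_M(f)=\max_{a_1,\dots,a_M\in A}\ \max_{\operatorname{conv}(a_1,\dots,a_M)}f ,$$
where the $S_i$ are independent. The explored risk and the target risk are
$$R_M(\mathbf w)=\mathbb E\,\mathsf{Rand}_M(f_{\mathbf w,C,Y}),\qquad R_t(\mathbf w)=\mathbb E f_{\mathbf w,C,Y}(S_t).$$
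This corresponds to MODE with full stylization ($\gamma=1$). MODE also adds the sample's own style to the hull. That can only increase the explored loss, so our upper bounds still apply.

**Problem 1** (Style Certification). Given $M$, find the smallest $\Lambda$ and $\delta$ such that $\sup_{Z_B}f\le\Lambda\,\mathsf{Rand}_M(f)+\delta$ for all pools, in all dimensions, and for all profiles in a given class. Do the same for $\max_Kf$ and $\mathsf{Opt}_M(f)$.

Lipschitz continuity alone gives no certificate (Appendix B.2). We consider polynomial profiles and the following class.

**Definition 1** (Analytic Profile). Let $\mathbb B=\{\sum_jz_jv_j:\ v_j\in K-K,\ z_j\in\mathbb C,\ \sum_j|z_j|\le1\}$. For $0<\rho\le1$, a profile is *$\rho$-analytic* if it extends holomorphically to a neighborhood of $K+\rho\mathbb B$ and has modulus at most $1$ on $K+\rho\mathbb B$.

The definition is affine invariant. It covers tanh networks with logistic loss under Fourier mixing, with a radius determined by weight norms and depth (Appendix B.3).

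## 4. Learning Strategy

### 4.1 Motivation

If $P$ has a density and $M\le p$, a fixed target lies in the explored hull with probability zero. The hull may not even come close to it. When $A$ consists of $N\gg M$ basis vectors, every explored point is at $\ell_1$ distance almost $2$ from the center of $K$, and $2$ is the diameter of $K$. A dimension-free certificate must therefore combine information from many explored points.

### 4.2 Extrapolation in the Number of Providers

Write the target as $s=\mathbb E_QS$, take $X_1,X_2,\dots$ i.i.d. from $Q$, and put
$$g(m)=\mathbb Ef\Big(\frac{X_1+\dots+X_m}{m}\Big).\tag{1}$$
We construct integers $m_j\le M$ and signed weights $c_j$, independent of $f$ and $Q$, such that $f(s)\approx\sum_jc_j\,g(m_j)$. The transfer factor is the sum of the positive weights.

The learner does not need to know $Q$. Among $M$ random providers, about $M/B$ form a sample from $Q$, and the maximization covers their averages.

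### 4.3 Theoretical Insights

All bounds are expressed through
$$\Psi(u)=\cosh^2\sqrt u ,$$
which behaves like $1+u$ for small $u$ and like $e^{2\sqrt u}/4$ for large $u$. The letters $c,C$ in bounds denote positive universal constants. The results are as follows.

- Theorem 1 solves Problem 1 for analytic losses.
- Theorem 2 solves it for polynomial losses at every $M$, with no additive error.
- Corollaries 1 and 2 turn these certificates into guarantees on unseen domains.

**Theorem 1** (Cubic Law for Analytic Losses). *Let $0<\rho\le1$ and $B\ge1$. Let $J\ge1$ and $M\ge CBJ/\rho^2$ be integers.*

*(a) For every pool and every $\rho$-analytic profile,*
$$\sup_{Z_B}f\ \le\ \Psi\Big(\frac{CBJ^3}{\rho^2M}\Big)\,\mathsf{Rand}_M(f)+5e^{-J}.$$

*(b) If $J\ge20$, there are a finite pool, a $\rho$-analytic profile and a point $s\in Z_B$ with*
$$f(s)\ge\tfrac12e^{-J/2}\qquad\text{and}\qquad f(s)\ge\Psi\Big(\frac{cBJ^3}{\rho^2M}\Big)\,\mathsf{Rand}_M(f).$$

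*(c) For $\delta$ below a universal constant, the least $M$ for which $\sup_{Z_B}f\le2\,\mathsf{Rand}_M(f)+\delta$ always holds is*
$$\Theta\big(B\rho^{-2}\log^3(1/\delta)\big).$$

*All three statements remain true with $(Z_B,\mathsf{Rand}_M,B)$ replaced by $(K,\mathsf{Opt}_M,1)$.*

The last sentence answers the question about optimal providers. Every sample has $O(\rho^{-2}\log^3(1/\delta))$ providers that expose half of its worst loss over the hull of the entire pool, up to $\delta$. In general, fewer do not suffice.

For polynomials, let $\Lambda_{\rm opt}(k,M)$ and $\Lambda_B(k,M)$ be the smallest constants such that
$$\max_Kf\le\Lambda_{\rm opt}\,\mathsf{Opt}_M(f),\qquad \sup_{Z_B}f\le\Lambda_B\,\mathsf{Rand}_M(f)$$
for all pools and all profiles of degree at most $k$.

**Theorem 2** (Cubic Law for Polynomial Losses). *Let $k\ge2$. Both constants are infinite when $M<k$. Otherwise:*

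*(a) For $M\ge k$, $\ \Psi(ck^3/M)\le\Lambda_{\rm opt}(k,M)\le\Psi(2k^3/M)$.*

*(b) For $M\ge Bk$, $\ \Psi(cBk^3/M)\le\Lambda_B(k,M)\le\Psi(CBk^3/M)$.*

*(c) For $k\le M\le Bk$, $\ \log\Lambda_B(k,M)=\Theta\big(k\log(2Bk/M)\big)$.*

Let $\widehat R_M$ be the average explored loss over $n$ i.i.d. samples, each with $M$ fresh providers. Let $\mathcal N(\epsilon)$ be the smallest number of models whose losses form an $\epsilon$-cover of the loss class in the supremum norm.

**Corollary 1** (Risk Estimation). *Assume the conditions of Theorem 1, with all profiles $\rho$-analytic. Fix $\epsilon,\xi>0$. With probability at least $1-e^{-\xi}$, for all $\mathbf w$ and all target domains with $S_t\in Z_B$ almost surely,*
$$R_t(\mathbf w)\le\Psi\Big(\frac{CBJ^3}{\rho^2M}\Big)\Big(\widehat R_M(\mathbf w)+2\epsilon+\sqrt{\frac{\log\mathcal N(\epsilon)+\xi}{2n}}\Big)+5e^{-J}.$$

The bound contains no distance between the target and the explored hulls. For polynomial losses, the certificate also extends beyond $K$.

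**Corollary 2** (Styles Outside the Hull). *Let $a_0,\dots,a_N$ be i.i.d. from any law on $\mathbb R^p$, and let $A=\{a_1,\dots,a_N\}$. Suppose $0<\eta<1$, $N\ge2(p+1)/\eta$ and $M\ge k\ge2$. With probability at least $1-\eta$, every profile of degree at most $k$ satisfies*
$$f(a_0)\le\big(8(p+1)/\eta\big)^{k/2}\,\Psi(2k^3/M)\,\mathsf{Opt}_M(f).$$
*If the law has a density and $N<\binom{p+\lfloor k/2\rfloor}{p}$, no finite factor works with $\max_Af$ in place of $\mathsf{Opt}_M(f)$.*

**The Trade-off of $M$.** The transfer factor decreases in $M$, while the explored risk of every model increases. Once $M$ has order $BJ^3/\rho^2$, the transfer factor is constant. Additional providers can then gain only that constant, and they continue to make the training objective harder.

**The Trade-off of $B$.** A larger $B$ certifies more targets at a cost linear in the number of providers. Mixing without maximization can instead lose a factor $B^k$, however many providers it uses (Appendix B.1).

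## 5. Realization of the Exploration

The proofs use only uniform averages of providers. For a pool of $N$ styles, it is therefore enough to evaluate the loss at every average of at most $M$ pool elements, with repetition, and keep the largest value. There are at most $(N+1)^M$ such points.

Written in terms of mixing weights, the search is polynomial optimization over the simplex $\Delta_N$. The next theorem shows that this enumeration is optimal up to a constant in the exponent. Gap-ETH is the hypothesis that, for some constants $\alpha,\alpha'>0$, satisfiable 3-CNF formulas on $v$ variables cannot be distinguished in time $O(2^{\alpha v})$ from formulas in which every assignment violates an $\alpha'$ fraction of the clauses.

**Theorem 3** (Complexity of Exploration). *Fix $k\ge2$. The input is a rational polynomial $f$ of degree at most $k$ on $\Delta_N$.*

*(a) For $M\ge k$, the enumeration returns a point $\hat x$ with*
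$$\max f-f(\hat x)\le\tanh^2\!\Big(\sqrt{2k^3/M}\Big)\,(\max f-\min f).$$
*If $f\ge0$ on $\Delta_N$, it approximates $\max f$ within the factor $\Psi(2k^3/M)$.*

*(b) Under Gap-ETH there are constants $c,c_0,C>0$ such that, for every fixed $M\ge Ck$, no $O(N^{c_0M})$-time algorithm approximates $\max f$ within the factor $\Psi(ck^3/M)$. This holds even when $0\le f\le1$ on $\Delta_N$.*

*Consequently, under Gap-ETH and for $\varepsilon$ below an absolute constant, the optimal running time for error $\varepsilon(\max f-\min f)$ is $N^{\Theta(k^3/\varepsilon)}$, up to a polynomial in the bit length of the coefficients.*

**Limitation.** The results are sharp up to universal constants, and these constants are too large to predict the best $M$ on a benchmark. The certificates require the inner search to match the best uniform average of a subset of the providers, which local gradient ascent need not do. Our estimate of $\rho$ for networks decays exponentially with depth. Outside $K$ we treat only polynomial losses, and there the factor depends on the dimension.

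## 6. Conclusion

Worst-case mixing of a few styles certifies a region of styles that it almost never generates. The number of providers required is independent of the dimension, linear in the allowed reweighting, and cubic in the degree or in the logarithm of the accuracy. The cubic dependence cannot be improved by better providers, by better mixing weights or, for polynomials under Gap-ETH, by a better search algorithm.

## A. Proofs

We write $(m)_r=m(m-1)\cdots(m-r+1)$, and $T_d$ for the Chebyshev polynomial of degree $d$. We use $\Psi(u)\ge1+u$ and $\Psi(u)\Psi(v)\le\Psi(2u+2v)$. Lemmas 1–4 are stated and proved in Appendix A.6.

### A.1 Averages and the Hard Pool

**Bounding averages.** Every $s\in K$ is the mean of some probability measure $Q$ on $A$. With $g$ as in (1),
$$g(m)\le\mathsf{Opt}_M(f)\qquad(m\le M).\tag{2}$$

If $s\in Z_B$, choose $Q\le BP$. Accept each random provider $S_i$ independently with probability $B^{-1}\frac{dQ}{dP}(S_i)$. The number $\nu$ of accepted providers has law $\mathrm{Bin}(M,1/B)$. Given $\nu$, they are i.i.d. from $Q$. The average of the first $m$ accepted providers lies in the explored hull, and $f\ge0$. Hence
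$$\Pr(\nu\ge m)\,g(m)\le\mathsf{Rand}_M(f).$$

We use this in two ways, each time with $(1-e^{-y})^{-1}\le1+1/y$. Suppose first that $M\ge4B$, and put $M'=\lfloor M/(2B)\rfloor\ge M/(3B)$. Chernoff's bound gives $\Pr(\nu<M')\le e^{-M/(8B)}$, so
$$\max_{m\le M'}g(m)\le\Psi(8B/M)\,\mathsf{Rand}_M(f).\tag{3}$$
Suppose next that $M\ge k$. Form $k$ disjoint groups of $\lfloor M/k\rfloor$ providers. Each group contains an accepted provider with probability at least $1-e^{-M/(2Bk)}$, so
$$\max_{m\le k}g(m)\le(1+2Bk/M)^k\,\mathsf{Rand}_M(f).\tag{4}$$

**The hard pool.** The lower bounds in Theorems 1 and 2 use
$$A=\{0,e_1,\dots,e_N\},\qquad P=(1-B^{-1})\delta_0+B^{-1}\mathrm{Unif}\{e_1,\dots,e_N\}.$$
The point $s_N=(1/N,\dots,1/N)$ lies in $Z_B$. The set $\mathbb B$ lies in the complex $\ell_1$ ball of radius $2$.

The number $\nu$ of nonzero random providers has law $\mathrm{Bin}(M,1/B)$, so $\mathbb E(\nu)_r\le(M/B)^r$. Every explored point has at most $\nu$ nonzero coordinates.

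Let $F$ be the polynomial of Lemma 4 for the complete graph, with parameters $r,D,\mu$. Then $F(s_N)\to1$ as $N\to\infty$, and Lemma 4(iii) gives
$$\mathsf{Rand}_M(F)\le\Psi\Big(\frac{D^2r}{192\mu}\Big)^{-1}\ \text{ if }\mu\ge \frac MB,\qquad
\mathsf{Opt}_M(F)\le\Psi\Big(\frac{D^2r}{192\mu}\Big)^{-1}\ \text{ if }\mu\ge M.\tag{5}$$

### A.2 Proof of Theorem 1

**(a)** Let $L\ge714J/\rho^2$ be an integer. Apply Lemma 2 with $L$ in place of $M$, with $d=J$, and with $b=\lceil48e^2J/\rho^2\rceil$. Since $b+J\le357J/\rho^2$, its parameter satisfies
$$a\le\frac{714J}{\rho^2L}\le1.$$
In particular, $\sum_j|c_j|\le T_J(3)\le6^J$.

Let $q$ be the polynomial of Lemma 3. Every node exceeds $b$, so $|g(m_j)-q(1/m_j)|\le5(6e)^{-J}$. Since $g\ge0$,
$$f(s)=\sum_jc_j\,q(1/m_j)\le\sum_jc_j\,g(m_j)+5e^{-J}\le\Psi\Big(\frac{714J^3}{\rho^2L}\Big)\max_{m\le L}g(m)+5e^{-J}.$$
For optimal providers, take $L=M$ and use (2). For random providers, take $L=M'$, use (3), and combine the two factors $\Psi$.

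**(b)** Use the hard pool with
$$r=\Big\lceil\frac{J}{20\rho}\Big\rceil,\qquad D=\Big\lceil\frac{J}{20\sqrt\rho}\Big\rceil,\qquad\mu=M/B .$$
For optimal providers take $\mu=M$.

Since $J\ge20$, we have $r\le J/(10\rho)$ and $D\le J/(10\sqrt\rho)$. Thus $D^2/r\le J/5$, and $\mu\ge J/\rho^2\ge\max(r,D^2/r)$, so Lemma 4 applies.

Also $2\rho r+3D\sqrt\rho\le J/2$. By Lemma 4(iv), the profile $f=e^{-J/2}F$ is $\rho$-analytic. Finally, $D^2r\ge J^3/(8000\rho^2)$. The claim now follows from (5), with any $c<1/(192\cdot8000)$ and $N$ large enough.

**(c)** For sufficiency, apply (a) with $J=\lceil\log(5/\delta)\rceil$.

For necessity, take $J=\lfloor\log(1/\delta)\rfloor$ and $M_0=\lfloor c'BJ^3/\rho^2\rfloor$, where $c'$ is chosen so that $\Psi(c/c')\ge4$. For small $\delta$, part (b) applies at $M_0$, and its example satisfies $\delta\le e^{-J}\le f(s)/4$. The explored loss is nondecreasing in $M$. Hence $2\,\mathsf{Rand}_M(f)+\delta\le\frac34f(s)$ for every $M\le M_0$. The same argument applies to $\mathsf{Opt}_M$. ∎

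### A.3 Proof of Theorem 2

**Upper bounds.** By Lemma 1, $g(m)=q(1/m)$, where $\deg q\le k-1$ and $q(0)=f(s)$. The last assertion of Lemma 2 gives
$$f(s)\le(2e)^{k-1}\max_{m\le k}g(m).\tag{6}$$
We claim that for all $M\ge k$,
$$f(s)\le\Psi(2k^3/M)\max_{m\le M}g(m).\tag{7}$$
For $M\ge2k$, apply Lemma 2 with $d=k-1$ and $b=0$. Then $d^2a=\frac{k(k-1)^2}{2(M-k+1)}\le k^3/M$. For $k\le M<2k$, use (6) together with $(2e)^{k-1}\le e^{2k}/4\le\Psi(k^2)$.

The upper bound in (a) follows from (7) and (2). For $M\ge4Bk$, the upper bound in (b) follows from (7) at $M'$ and (3). For every $M\ge k$, (6) and (4) give
$$\Lambda_B(k,M)\le\big(2e(1+2Bk/M)\big)^k .$$
This proves the upper bound in (c). It also proves the rest of (b): when $Bk\le M\le4Bk$, the right side is at most $(6e)^k$, while $Bk^3/M\ge k^2/4$.

**Lower bounds.** Take $r=\lceil k/2\rceil$ and $D=\lfloor k/2\rfloor$, so that $D^2r\ge k^3/18$. Lemma 4 applies for every $\mu\ge k$. Let $N\to\infty$ in (5). The choice $\mu=M$ proves (a), and $\mu=M/B$ proves (b). In the range of (c), the choice $\mu=k$ gives $\log\Lambda_B\ge c k$.

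Next consider, on the hard pool,
$$H_k(x)=\sum_{i_1,\dots,i_k\text{ distinct}}x_{i_1}\cdots x_{i_k}.\tag{8}$$
We have $H_k(s_N)\to1$. The polynomial vanishes at points with fewer than $k$ nonzero coordinates, which proves that both constants are infinite for $M<k$.

At a point of $K$ with at most $\nu$ nonzero coordinates, where $\nu\ge k$, Maclaurin's inequality gives $H_k\le(\nu)_k/\nu^k\le(\nu)_k/k^k$. Hence $\mathsf{Rand}_M(H_k)\le(M/(Bk))^k$, and $\log\Lambda_B\ge k\log(Bk/M)$. Averaging the two lower bounds on $\log\Lambda_B$ proves (c). ∎

### A.4 Proofs of the Corollaries

**Corollary 1.** Apply Theorem 1(a) to each profile and integrate over $(C,Y)$. This gives the bound with $R_M(\mathbf w)$ in the parentheses.

Taking a maximum over a hull is $1$-Lipschitz in the supremum norm, and the $n$ explored losses are i.i.d. in $[0,1]$. Hoeffding's inequality and a union bound over the cover give the stated uniform bound on $R_M-\widehat R_M$. ∎

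**Corollary 2.** Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $(a_i,1)$, $0\le i\le N$. Its trace is at most $p+1$. By exchangeability and Markov's inequality, with probability at least $1-\eta$,
$$\Pi_{00}\le\frac{p+1}{\eta(N+1)}\le\frac12 .$$
Put $\lambda_i=\Pi_{0i}/(1-\Pi_{00})$ for $i\ge1$. Then
$$a_0=\sum_i\lambda_ia_i,\qquad \sum_i\lambda_i=1,\qquad \sum_i\lambda_i^2=\frac{\Pi_{00}}{1-\Pi_{00}}.$$
By Cauchy–Schwarz, $\|\lambda\|_1\le\sqrt{2(p+1)/\eta}$.

Separating the positive and negative coefficients gives $a_0=(1+t)u-tv$, with $u,v\in K$ and $1+2t=\|\lambda\|_1$. Chebyshev's extremal inequality on the line through $u$ and $v$ yields
$$f(a_0)\le T_k(\|\lambda\|_1)\max_Kf\le(2\|\lambda\|_1)^k\max_Kf.$$
Theorem 2(a) completes the bound.

For the last assertion, a dimension count gives a nonzero polynomial of degree at most $\lfloor k/2\rfloor$ that vanishes on $A$. Its square is almost surely positive at $a_0$. ∎

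### A.5 Proof of Theorem 3

**(a)** Each $g(m)$ with $m\le M$ is an average of enumerated values. Apply (7) to $f-\min f$, and use $1-1/\Psi(u)=\tanh^2\sqrt u$. For the multiplicative statement, apply (7) to $f$.

**(b)** We use the following result of Chalermsook et al. (2017, Section 5.1).

> Under Gap-ETH there are constants $c_0,M_*>0$ such that, for all integers $\kappa\ge M\ge M_*$, no algorithm running in time $O_{\kappa,M}(N^{c_0M})$ distinguishes $N$-vertex graphs with a $\kappa$-clique from graphs with no $M$-clique.

Choose $C\ge1$ so that $M\ge Ck$ implies $M\ge M_*$ and $k+1\le c_0M$. Given a graph $\Gamma$, form the polynomial $F_\Gamma$ of Lemma 4 with $r=\lceil k/2\rceil$, $D=\lfloor k/2\rfloor$ and $\mu=M$. Its coefficients are rational with $O_{k,M}(\log N)$ bits. It can be expanded in time $O_{k,M}(N^{k+1})$.

Let $c_1=1/(192\cdot18)$. If $\Gamma$ has no $M$-clique, then
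$$\max_{\Delta_N}F_\Gamma\le1/\Psi(c_1k^3/M).$$
If $\Gamma$ has a $\kappa$-clique, the maximum is as close to $1$ as we wish, for a sufficiently large constant $\kappa$. An approximation within the factor $\Psi(c_1k^3/(2M))$ therefore distinguishes the two cases.

For the final assertion, part (a) gives the upper bound with $M=\lceil2k^3/\varepsilon\rceil$. For the lower bound, take $M=\lfloor c_1k^3/(6\varepsilon)\rfloor$. This is at least $Ck$ when $\varepsilon$ is below an absolute constant. Without an $M$-clique, the maximum is at most $1/(1+6\varepsilon)\le1-3\varepsilon$. With a large enough clique, it exceeds $1-\varepsilon$. The range of $F_\Gamma$ is at most $1$, so an estimate with error $\varepsilon$ distinguishes the cases. ∎

### A.6 Necessary Lemmas

In Lemmas 1 and 3, $g$ is defined by (1) and $Y_i=X_i-s$. The $Y_i$ are i.i.d., have mean zero, and lie in $K-K$.

**Lemma 1.** *If $f$ has degree at most $k$, then $g(m)=q(1/m)$ for a polynomial $q$ of degree at most $k-1$ with $q(0)=f(s)$.*

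*Proof.* Write $f(s+y)=f(s)+\sum_{j=1}^kL_j(y,\dots,y)$, with $L_j$ multilinear. Substitute $y=m^{-1}\sum_iY_i$ and group the index tuples by their pattern of equalities. The expectation of the $j$th term is
$$m^{-j}\sum_\pi(m)_{|\pi|}\,\gamma_\pi .$$
Here $\pi$ ranges over the partitions of $\{1,\dots,j\}$, and $\gamma_\pi$ does not depend on $m$.

If $\pi$ has a singleton block, then $\gamma_\pi=0$. Otherwise $1\le|\pi|<j$, and $(m)_{|\pi|}/m^j$ is a polynomial in $1/m$ of degree at most $j-1$ with no constant term. ∎

**Lemma 2.** *Let $d\ge1$, $b\ge0$ and $M>d+b$ be integers, and put*
$$a=\frac{b+(d+1)/2}{M-d-b}.$$
*There are integers $M=m_0>\dots>m_d>b$ and real weights $c_j$ such that $q(0)=\sum_jc_j\,q(1/m_j)$ whenever $\deg q\le d$, and*
$$\sum_j|c_j|\le T_d(1+2a),\qquad\sum_j\max(c_j,0)\le\Psi(d^2a).$$
*The nodes $1,\dots,d+1$ give such a formula with $\sum_j|c_j|\le(2e)^d$.*

*Proof.* Let $t_j=a+\sin^2(j\pi/(2d))$ for $0\le j\le d$. Define
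$$m_0=M,\qquad m_j=\lfloor m_{j-1}t_{j-1}/t_j\rfloor.$$
Then $m_jt_j>m_{j-1}t_{j-1}-t_j$. Since $\sum_{j=1}^dt_j=da+(d+1)/2$, summing gives
$$m_dt_d>(M-d)a-\tfrac{d+1}2=b(1+a)=bt_d .$$
Thus $m_d>b$, and the $m_j$ are positive and strictly decreasing.

Put $y_j=1/m_j$. By construction, $y_j/y_i\ge t_j/t_i>1$ whenever $i<j$. It follows that $|1-y_j/y_i|\ge|1-t_j/t_i|$ for all $i\ne j$. The Lagrange weights at zero for the two node sets,
$$c_j=\prod_{i\ne j}\frac1{1-y_j/y_i},\qquad c_j^*=\prod_{i\ne j}\frac1{1-t_j/t_i},$$
therefore satisfy $|c_j|\le|c_j^*|$.

The sign of $c_j^*$ is $(-1)^j$, and the polynomial $T_d(1+2a-2t)$ equals $(-1)^j$ at $t=t_j$. Evaluating it at zero gives $\sum_j|c_j^*|=T_d(1+2a)$. Since $\sum_jc_j=1$,
$$\sum_j\max(c_j,0)\le\frac{1+T_d(1+2a)}2=\cosh^2\big(d\operatorname{arsinh}\sqrt a\big)\le\Psi(d^2a).$$

For the nodes $1,\dots,d+1$, the weight of $m$ has modulus $m^d/((m-1)!\,(d+1-m)!)$. These moduli sum to at most $2^d(d+1)^d/d!\le(2e)^d$. ∎

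**Lemma 3.** *Let $f$ be $\rho$-analytic and let $J\ge1$ be an integer. There is a polynomial $q$ of degree less than $J$, with $q(0)=f(s)$, such that*
$$|g(m)-q(1/m)|\le5\Big(\frac{8eJ}{\rho^2m}\Big)^J\qquad\text{for all integers }m\ge16eJ/\rho^2 .$$

*Proof.* **Mixed differences.** For $x\in K$ and $j\ge1$, define
$$D_j(x,z)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,\mathbb Ef\Big(x+z\sum_{i\in I}Y_i\Big).$$
This function is holomorphic and bounded by $2^j$ on $|z|\le\rho/j$.

Consider the power series of $\mathbb Ef(x+\sum_{i\le j}z_iY_i)$ at the origin. No variable occurs with exponent exactly one, because the $Y_i$ are independent and centered. The alternating sum removes every monomial in which some variable is absent. Hence $D_j(x,\cdot)$ vanishes to order at least $2j$ at zero. Schwarz's lemma gives
$$|D_j(x,z)|\le2^j\,(j|z|/\rho)^{2j}\qquad(|z|\le\rho/j).\tag{9}$$

**Newton's formula.** Put $h=1/m$ and $h_0=\rho^2/(8eJ)$, so that $h\le h_0/2$. For $0\le l\le m$, the point $x_l=s+h\sum_{i\le l}Y_i$ lies in $K$. Let $u(l)=\mathbb Ef(x_l)$. Its forward differences are $\Delta^ju(l)=\mathbb ED_j(x_l,h)$ for $l+j\le m$. Newton's formula with remainder reads
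$$g(m)=u(m)=\sum_{j<J}\binom mj\Delta^ju(0)+\sum_{l=0}^{m-J}\binom{m-1-l}{J-1}\Delta^Ju(l).\tag{10}$$
The coefficients in the last sum add up to $\binom mJ\le(em/J)^J$. By (9), that sum has modulus at most $(2eJh/\rho^2)^J\le(h/h_0)^J$.

**The main term.** The first sum in (10) equals $\Phi(h)$, where
$$\Phi(z)=f(s)+\sum_{j=1}^{J-1}\frac{\prod_{l=0}^{j-1}(1-lz)}{j!}\cdot\frac{D_j(s,z)}{z^j}.$$
The function $\Phi$ does not depend on $m$. It is holomorphic on $|z|\le h_0$, and $\Phi(0)=f(s)$.

On this disc $|1-lz|\le2$. By (9) and $j!\ge(j/e)^j$, the $j$th summand has modulus at most $(4ej|z|/\rho^2)^j\le2^{-j}$. Hence $|\Phi|\le2$.

Let $q$ be the Taylor polynomial of $\Phi$ of degree $J-1$. Cauchy's estimates give
$$|\Phi(h)-q(h)|\le2\sum_{l\ge J}(h/h_0)^l\le4(h/h_0)^J.$$
Adding the remainder in (10) proves the lemma. ∎

For the last lemma, let $\Gamma$ be a simple graph on $\{1,\dots,N\}$, and let $\Sigma=\{x\ge0:\sum_ix_i\le1\}$. Write $\omega(x)$ for the clique number of the subgraph induced on the support of $x$.

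**Lemma 4.** *Let $r,D\ge1$ be integers, and let $\mu\ge\max(r,D^2/r)$. There is a polynomial $F_\Gamma$ of degree at most $r+D$ with the following properties.*

*(i) $0\le F_\Gamma\le1$ on $\Sigma$.*

*(ii) If $x$ is uniform on a $\kappa$-clique, then $F_\Gamma(x)$ depends only on $\kappa,r,D,\mu$, and it tends to $1$ as $\kappa\to\infty$.*

*(iii) There is $\theta\in(0,1)$, depending only on $r,D,\mu$, such that for $x\in\Sigma$,*
$$F_\Gamma(x)\le\theta+(1-\theta)\,3^{-r}\,\frac{(\omega(x))_r}{\mu^r},\qquad\text{and}\qquad\theta+(1-\theta)3^{-r}\le\Psi\Big(\frac{D^2r}{192\mu}\Big)^{-1}.$$

*(iv) If $x\in\Sigma$, $z\in\mathbb C^N$ and $\|z\|_1\le2\rho$, then $|F_\Gamma(x+z)|\le\exp(2\rho r+3D\sqrt\rho)$.*

*Proof.* Put $\tau=r/(3\mu)\le1/3$ and $y=D\sqrt\tau$. Define
$$\varphi(u)=\frac{1+T_D\big(\frac{1+\tau-2u}{1-\tau}\big)}{1+T_D\big(\frac{1+\tau}{1-\tau}\big)},\qquad\theta=\operatorname{sech}^2y .$$
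Then $\varphi(0)=1$, and $0\le\varphi\le1$ on $[0,1]$. On $[\tau,1]$ we have $\varphi\le\operatorname{sech}^2(D\operatorname{artanh}\sqrt\tau)\le\theta$.

Let $\Gamma(v)$ be the set of neighbors of $v$, so that $v\notin\Gamma(v)$. For an ordered $r$-clique $I=(i_1,\dots,i_r)$, put
$$x_I=x_{i_1}\cdots x_{i_r},\qquad U_I(x)=\sum_{v\notin\Gamma(i_1)\cap\dots\cap\Gamma(i_r)}x_v .$$
The polynomial is
$$F_\Gamma(x)=\sum_Ix_I\,\varphi(U_I(x)).$$

**(i) and (ii).** On $\Sigma$ we have $\sum_Ix_I\le1$ and $U_I\in[0,1]$, which proves (i). At the uniform point of a $\kappa$-clique, the value is $(\kappa)_r\kappa^{-r}\varphi(r/\kappa)$, which proves (ii).

**(iii).** Write $x(W)=\sum_{v\in W}x_v$. For every $W\subseteq\operatorname{supp}x$, the weighted Caro–Wei inequality states that
$$\sum_{v\in W}\frac{x_v}{x(W\setminus\Gamma(v))}\le\text{the clique number of }W.\tag{11}$$
To prove it, give each $v\in W$ an independent exponential clock of rate $x_v$. Select $v$ if its clock rings first within $W\setminus\Gamma(v)$. The selected vertices form a clique, and the left side of (11) is their expected number.

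For an ordered clique $I$ in the support of $x$, define
$$W_0=\operatorname{supp}x,\qquad W_j=W_{j-1}\cap\Gamma(i_j),\qquad \sigma_j=x(W_{j-1}\setminus\Gamma(i_j)).$$
Then $i_j\in W_{j-1}$, $\sigma_j>0$ and $U_I=\sum_j\sigma_j$. If $U_I<\tau$, the AM–GM inequality gives $\prod_j\sigma_j\le(\tau/r)^r$. Therefore
$$\sum_{I:\,U_I<\tau}x_I\le\Big(\frac\tau r\Big)^r\sum_{i_1\in W_0}\frac{x_{i_1}}{\sigma_1}\cdots\sum_{i_r\in W_{r-1}}\frac{x_{i_r}}{\sigma_r}\le\Big(\frac\tau r\Big)^r(\omega(x))_r .$$
The last step applies (11) from the innermost sum outward, using that $W_{j-1}$ has clique number at most $\omega(x)-j+1$. If $\omega(x)<r$, both sides vanish. Since $\varphi\le\theta+(1-\theta)\mathbf 1_{[0,\tau)}$ on $[0,1]$, the first inequality of (iii) follows.

The second inequality of (iii) is
$$1-(1-3^{-r})\tanh^2y\le\operatorname{sech}^2(y/8).$$
For $y\le1$, it follows from $\frac23\tanh^2y\ge\frac38y^2\ge\tanh^2(y/8)$. For $y\ge1$, the assumption $\mu\ge D^2/r$ gives $r\ge\sqrt3\,y$. The left side is then at most
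$$4e^{-2y}+3^{-\sqrt3y}\le5e^{-1.9y}\le e^{-y/4}\le\operatorname{sech}^2(y/8).$$

**(iv).** We have $\sum_I|(x+z)_I|\le(1+2\rho)^r\le e^{2\rho r}$. Each $u=U_I(x+z)$ is within $2\rho$ of $[0,1]$, so $|u|+|1-u|\le1+4\rho$.

Bernstein's lemma states that a polynomial of degree $D$ bounded by $1$ on $[0,1]$ has modulus at most $e^{Dt}$ at $u$, where $\cosh t=|u|+|1-u|$. Here $t\le\sqrt{8\rho}\le3\sqrt\rho$, which proves (iv). ∎

## B. Discussion

### B.1 Why both mixing and maximization are needed

Take the hard pool and the profile $H_k$ from (8), for which $H_k(s_N)\to1$. This profile vanishes on $A$. Selecting the worst unmixed style therefore certifies nothing.

Now mix any number of random providers, with weights $\alpha$ drawn independently of them. Then
$$\mathbb EH_k\Big(\sum_i\alpha_iS_i\Big)\le\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{j=1}^k\alpha_{i_j}\mathbf 1[S_{i_j}\ne0]\le B^{-k}.$$
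Every such scheme has a worst-case transfer factor of at least $B^k$. By Theorem 2(b), maximizing over the weights achieves the factor $2$ with $O(Bk^3)$ providers.

### B.2 Why smoothness is needed

Let $A=\{e_1,\dots,e_N\}$ with $N\ge2M$. Consider the profile $f(x)=\max(0,1-\|x-s_N\|_1)$, which is $1$-Lipschitz in $\ell_1$ and is computed by a ReLU network. It equals $1$ at $s_N$. It vanishes on every mixture of $M$ providers, because such a mixture is at distance at least $2(1-M/N)\ge1$ from $s_N$.

### B.3 Which networks are analytic

With the phase fixed, Fourier synthesis is linear in the amplitude. The first-layer preactivations of a network are then affine in the style. Suppose that each of them varies by at most $R$ over $K$. Suppose also that there are $L$ tanh layers, and that every later weight row, including that of the scalar output, has $\ell_1$ norm at most $W\ge1$. Put
$$\rho=\min\Big\{1,\ \frac1{2R(2W)^L}\Big\}.$$

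A perturbation in $\rho\mathbb B$ changes each first-layer preactivation by at most $\rho R$. On the strip $|\operatorname{Im}z|\le\pi/4$ we have $|\tanh'z|\le2$. By induction over the layers, every preactivation and the output change by at most $1/2$.

The logistic loss is holomorphic and $1$-Lipschitz on $|\operatorname{Im}z|\le\pi/2$. If the loss is at most $\ell_{\max}$ on $K$, then $f/(\ell_{\max}+1)$ is $\rho$-analytic. Given $R$, $W$ and $L$, the radius depends on neither the width nor the style dimension.
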